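# Finding projections onto the intersection of convex sets with p projections per step: the optimal deterministic rate and the gain from randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study methods for projecting a point onto the intersection of $r$ closed convex sets in a real Hilbert space. At each step a method sees the distances from one point to all the sets, and then obtains the projections onto $p$ sets of its choice. We construct a deterministic method with variable weights that always converges in norm. For a fixed linear regularity constant, its relative error after $n$ steps is $O(\min\{1/\sqrt n,\sqrt{r/p}/n\})$. In infinite dimension no deterministic method has a better worst-case order. Once $n$ exceeds a constant times $(r/p)\log r$, a random choice of the sets gives expected error $O((\sqrt{\log r}+\sqrt r/p)/n)$. In infinite dimension this is optimal for $p\le\sqrt{r/\log r}$, and within a factor $O(\sqrt{\log r})$ of optimal for every $p$.

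Math. Subj. Class: 90C25; 41A65; 65Y05; 68Q25

Key words and phrases: best approximation, block-iterative projection method, most remote set, oracle complexity.

## 1 Introduction

Let $C_1,\dots,C_r$ ($r\ge2$) be closed convex sets in a real Hilbert space $H$, with nonempty intersection $C^*$, and let $v_0\notin C^*$. We want to compute $v^*=P_{C^*}v_0$ by means of the projections $P_j$ onto the separate sets. The classical methods are those of Haugazeau [10] and Dykstra [2]. Parallel and block-iterative methods are given in [18] and [7].

Crombez [8] let the weights of a parallel method vary, and fixed them at each step by a geometrical requirement. His rule compares the $r$ distances and puts all the weight on the most remote sets. Barring ties, a step that was designed to be parallel therefore uses a single projection. This raises the question that we answer here: how much can be gained by using $p$ projections in a step, and how should they be selected and weighted?

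Fix $1\le p\le r$. A *method with block size $p$* knows $v_0$ and works in rounds. In one round it names a point $x$ and is told all the distances $d_j(x)=\|x-P_jx\|$. It then names a block $J$ of at most $p$ indices and is told $P_jx$ for $j\in J$. After $n$ rounds it names an approximation $v_n$. Its choices are arbitrary functions of what it has been told. For a *randomized* method they are measurable functions of this information and of a random seed.

This describes $r$ processors that all report a number, while only $p$ of them transmit a vector. We count rounds, and not the work inside a round. With ties broken, the algorithm of [8] has block size 1.

Put $R=\|v^*-v_0\|$ and $\varphi=\max_jd_j$. The problem is *$\kappa$-regular* if $\operatorname{dist}(x,C^*)\le\kappa\varphi(x)$ for all $x$. Let

$$\rho_n=\min\Big\{\frac1{\sqrt n},\ \frac{\sqrt{r/p}}{n}\Big\}.\tag{1}$$

For infinite-dimensional $H$ and $\kappa\ge2$, we prove that the best worst-case error of a deterministic method on $\kappa$-regular problems is $R\min\{1,\kappa\rho_n\}$, up to absolute constants. Thus during the first $r/p$ rounds larger blocks do not improve the worst case, and the algorithm of [8] has optimal order. In the long run they gain a factor of order $\sqrt p$ over the best method with block size 1.

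Random blocks behave differently. For large $n$ they gain the full factor $p$, as long as $p\le\sqrt{r/\log r}$. So the distances are a complete substitute for random choice when $p=1$. When $p$ is near $\sqrt r$, every deterministic use of them loses a factor of order $r^{1/4}$, up to a logarithm.

The closest earlier results that we know are the following.

- Pang [17] proved the error bound $O(1/\sqrt n)$ for Haugazeau's method with most remote sets, under linear regularity. For recent work on this control see [4].
- Accelerated forms of Dykstra's method [5] have error $O(1/n)$ for fixed $r$ when the dual problem is solvable. They use every set at every step, as does the minimax method of [16, Section 2.3].
- When functions are examined one at a time, without information on the others, the complexity of minimizing their sum or their maximum is essentially known [19], [3].
- For greedy selection, the accelerated guarantee of [14] uses an auxiliary random choice. The bound of [13], for functions with $r$ unknown smooth pieces, is linear in $r$.
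- For averages of smooth functions, a linear gain from random blocks of size up to $\sqrt r$ is due to Allen-Zhu [1].

In section 2 we reduce the problem to penalized problems. The deterministic method is constructed in section 3, and its convergence is proved in section 4. In section 5 we show, by means of a tree of half-spaces, that it has optimal order. Section 6 treats random blocks.

## 2 Viewing the projection problem as a sequence of penalized problems

Our error bounds need less than regularity. They use a number $Y$ such that

$$\langle v_0-v^*,x-v^*\rangle\le Y\varphi(x)\qquad(x\in H).\tag{2}$$

The left-hand side is at most $R\operatorname{dist}(x,C^*)$, so a $\kappa$-regular problem satisfies (2) with $Y=\kappa R$. If $v_0-v^*=\sum_jn_j$, with $n_j$ an outer normal to $C_j$ at $v^*$, then (2) holds with $Y=\sum_j\|n_j\|$. Taking $x=v_0$ shows that $Y\ge R$. With $\psi(x)=\frac12\|x-v_0\|^2$, condition (2) reads

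$$\psi(x)\ge\tfrac12R^2+\tfrac12\|x-v^*\|^2-Y\varphi(x).\tag{3}$$

Put $f_j=\frac12d_j^2$ and $f=(f_1,\dots,f_r)$. Each $f_j$ is convex, with 1-Lipschitz gradient $I-P_j$. All affine functions below are continuous. If $M>0$ and $\ell$ is an affine function with $\ell\le Mf_j$, then

$$\|M\nabla f_j(x)-\nabla\ell\|^2\le2M\big(Mf_j(x)-\ell(x)\big).\tag{4}$$

This follows by applying a gradient step of size $1/M$ to the nonnegative function $Mf_j-\ell$.

We first recall the algorithm of [8]. Let $S(x,y)=\{u:\langle u-y,y-x\rangle\ge0\}$ and $u_0=v_0$. Given $u_i$, choose a most remote set $C_j$, and let $u_{i+1}$ be the projection of $v_0$ onto $S(v_0,u_i)\cap S(u_i,P_ju_i)$. By induction $C^*\subset S(v_0,u_i)$. Let $\hat u_n$ be a point with least value of $\varphi$ among the $u_i$ with $\lfloor n/2\rfloor\le i<n$. It is known after $n$ rounds. The following estimates are essentially those of [17].

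**Proposition 1.** *We have $\|\hat u_n-v_0\|\le R$ and $\varphi(\hat u_n)^2\le2R^2/n$. Under (2),*
$$\|\hat u_n-v^*\|^2\le8Y^2/n,\qquad\varphi(\hat u_n)^2\le16Y^2/n^2.$$

**Proof.** Put $\Delta_i=R^2-\|u_i-v_0\|^2$. Since $v^*$ and $u_{i+1}$ lie in $S(v_0,u_i)$,
$$\Delta_i\ge\|u_i-v^*\|^2,\qquad\Delta_i-\Delta_{i+1}\ge\|u_{i+1}-u_i\|^2\ge\varphi(u_i)^2.$$
Hence $\varphi(\hat u_n)^2\le2\Delta_{\lfloor n/2\rfloor}/n$. Under (2), inequality (3) gives $\Delta_i\le2Y\varphi(u_i)$, so that $\Delta_{i+1}\le\Delta_i-\Delta_i^2/(4Y^2)$. As $\Delta_0\le Y^2$, this yields $\Delta_i\le4Y^2/(i+4)$. The assertions follow. $\square$

Both of our methods minimize a sequence of penalized functions. In the next lemma the expectations may be ignored in the deterministic case.

**Lemma 1.** *Let $\Pi\ge\frac12\varphi^2$ and $M_{s+1}=4M_s>0$ for $s\ge1$. Let $F_s\ge\psi+M_s\Pi$ be functions with $F_s(v^*)=\frac12R^2$. Suppose that points $y_s$ and numbers $G_s$ satisfy*

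$$\mathbb E\,[F_s(y_s)-\inf F_s]\le\frac{G_s}{64},\qquad G_{s+1}\le\frac{G_s}{64}+3M_s\,\mathbb E\,\Pi(y_s).\tag{5}$$

*Then*

$$\mathbb E\,[\psi(y_s)+M_s\Pi(y_s)]\le\tfrac12R^2+G_s/64.\tag{6}$$

*If moreover (2) holds and $M_1G_1\le43Y^2$, then $\mathbb E\|y_s-v^*\|^2\le3Y^2/M_s$ for all $s\ge1$.*

**Proof.** Inequality (6) holds because $\inf F_s\le\frac12R^2$. Combining it with (3),
$$\mathbb E\,[\tfrac12\|y_s-v^*\|^2+M_s\Pi(y_s)-Y\varphi(y_s)]\le G_s/64.$$
We have both $Y\varphi\le M_s\Pi+Y^2/(2M_s)$ and $Y\varphi\le\frac12M_s\Pi+Y^2/M_s$. Therefore
$$\mathbb E\|y_s-v^*\|^2\le\frac{G_s}{32}+\frac{Y^2}{M_s},\qquad M_s\,\mathbb E\,\Pi(y_s)\le\frac{G_s}{32}+\frac{2Y^2}{M_s}.$$
The second inequality and (5) give $M_{s+1}G_{s+1}\le\frac7{16}M_sG_s+24Y^2$. So $M_sG_s\le43Y^2$ for all $s$, and the first inequality completes the proof. $\square$

## 3 Construction of the deterministic method

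Put $b=r/p$. We begin with $\lceil b\rceil$ rounds of the algorithm of [8], and set

$$y_0=\hat u_{\lceil b\rceil},\qquad a_0(u)=\langle y_0-v_0,y_0-u\rangle.$$

Then $a_0\le0$ on $C^*$. If $\varphi(y_0)=0$, then $y_0=v^*$, and we output this point from then on. So assume $\varphi(y_0)>0$.

For $t\in\mathbb R^r$ let $A(t)$ be the mean of the $p$ largest entries of $t$, and put

$$\Phi(t)=\max\{\max_jt_j,\ 2A(t)\}=\max_{\mu\in W}\sum_j\mu_jt_j.$$

Here $W$ consists of the unit coordinate vectors and of the vectors with $p$ entries equal to $2/p$ and the others zero. For $M>0$ define

$$\Pi=\Phi(f)+\frac1r\sum_jf_j,\qquad F=\psi+\max\{a_0,M\Phi(f)\}+\frac Mr\sum_jf_j.\tag{7}$$

Then $\frac12\varphi^2\le\Pi\le\frac32\varphi^2$, $F\ge\psi+M\Pi$ and $F(v^*)=\frac12R^2$. The values of $F$ and $\Pi$ can be computed from the distances. The function $F$ is continuous and 1-strongly convex. We write $\bar x$ for its minimizer and $F^*$ for its minimum.

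The mean in (7) gives every set a fixed positive weight, so that correcting old information about any set makes progress. The term $2A$ ensures that only the $p$ most remote sets need individual attention in the maximum.

In the rest of this section $M$ and $\tau\in\{\frac12,\frac14,\dots\}$ are fixed, with

$$M\tau^2=b/4,\qquad\lambda=\tau^2/(1-\tau^2).$$

A *model* consists of affine functions $\ell_j\le Mf_j$ ($j=1,\dots,r$) and an affine function $a\le\max\{a_0,M\Phi(f)\}$. It defines
$$q=\psi+a+\frac1r\sum_j\ell_j\le F.$$
With a model and a *centre* $c\in H$ we associate

$$x=c-\tau^2\nabla q(c),\qquad E=q(c)-\frac{\tau^2}2\|\nabla q(c)\|^2.\tag{8}$$

These are the minimizer and the minimum of $q+\|\cdot-c\|^2/(2\lambda)$. In particular $E\le F(c)$. Adding an affine function $h$ to $q$ moves $x$ by $-\tau^2\nabla h$, and changes $E$ by

$$h(x)-\frac{\tau^2}2\|\nabla h\|^2.\tag{9}$$

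**Procedure (P).** A model, a centre $c$ and a tolerance $\delta>0$ are given.

(i) Among the convex combinations of $a$, $a_0$ and the functions $\sum_j\mu_j\ell_j$ ($\mu\in W$), take as the new $a$ one that maximizes $E$.

(ii) Ask for the distances at the point $x$ of (8). If $F(x)\le q(x)+\delta$, stop and return $x$.

(iii) Otherwise put $\varepsilon_j=Mf_j(x)-\ell_j(x)\ge0$. Let $J$ consist of $p$ indices with largest $d_j(x)$, together with $p$ indices with largest $\varepsilon_j$. For $j\in J$ ask for $P_jx$, and replace $\ell_j$ by the tangent of $Mf_j$ at $x$. Go back to (i).

One pass takes at most two rounds. Step (i), which determines the weights, is a concave quadratic program with $O(r)$ variables and constraints. The aggregate $a$ is a device of bundle methods [11]. Tables of lower models are used in [12], and the idea of refreshing the most outdated information occurs in [6].

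**Lemma 2.** *Procedure (P) stops. If $E^-$ and $E^+$ are the initial and final values of $E$, it makes at most $2+10b(E^+-E^-)/\delta$ passes.*

**Proof.** After step (i), optimality and (9) give $\tilde a(x)\le a(x)$ for every competing combination $\tilde a$. Writing $\ell=(\ell_1,\dots,\ell_r)$, we obtain

$$\max\{a_0(x),\Phi(\ell(x))\}\le a(x).\tag{10}$$

Take for $\tilde a$ the old $a$, and apply (9) with $h=\tilde a-a$. This shows that step (i) increases $E$ by at least $\|\Delta x\|^2/(2\tau^2)$, where $\Delta x$ is the resulting displacement of $x$.

Step (iii) adds to $q$ an affine function $h$ with $h(x)=\frac1r\sum_{j\in J}\varepsilon_j\ge A(\varepsilon)/b$. By (4) and $|J|\le2p$,
$$\|\nabla h\|^2\le\frac{2p}{r^2}\sum_{j\in J}2M\varepsilon_j=\frac{h(x)}{\tau^2}.$$
So by (9) this step increases $E$ by at least $\frac12h(x)$, which is again at least $\|\Delta x\|^2/(2\tau^2)$.

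Let $x^t$ be the point tested in pass $t$. If the test fails, let $\varepsilon^t$ be the vector of step (iii), and let $\gamma_t$ be the increase of $E$ until the next test. We have shown that

$$A(\varepsilon^t)\le2b\gamma_t,\qquad M\|x^{t+1}-x^t\|^2\le4M\tau^2\gamma_t=b\gamma_t.\tag{11}$$

Suppose that test $t\ge2$ fails, and write $x=x^t$, $y=x^{t-1}$. If $C_j$ was selected as one of the $p$ sets most remote from $y$, then $\ell_j$ is the tangent at $y$. By (10),
$$Mf_j(x)\le\ell_j(x)+\tfrac12M\|x-y\|^2\le a(x)+\tfrac12M\|x-y\|^2.$$
For every other $j$ we have $d_j(y)\le\sqrt{2A(f(y))}$. Both sides are 1-Lipschitz functions of $y$. Hence $d_j(x)\le\sqrt{2A(f(x))}+2\|x-y\|$, and
$$f_j(x)\le2A(f(x))+4\|x-y\|^2.$$
Since $A$ is sublinear, (10) also gives $2MA(f(x))\le a(x)+2A(\varepsilon^t)$. Finally, $\frac1r\sum_j\varepsilon^t_j\le A(\varepsilon^t)$. Combining these inequalities with (10) and (11),
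$$\delta<F(x)-q(x)\le3A(\varepsilon^t)+4M\|x-y\|^2\le6b\gamma_t+4b\gamma_{t-1}.$$
Summation over $t$ proves both assertions, because $E$ is bounded above. $\square$

The centres are chosen by the accelerated proximal point scheme of Güler [9]; see also [16] and [12]. The model is never discarded. This lets us bound the total work of all calls of (P) without a logarithmic factor.

**Procedure (S).** A model, a point $x_0$ and a number $G>0$ are given. Put $N=6/\tau$, $\delta=\tau G/96$ and $z_0=x_0$. For $i=1,\dots,N$, let $x_i$ be the point returned by (P) with centre
$$c_i=\frac{x_{i-1}+\tau z_{i-1}}{1+\tau},$$
and put $z_i=x_{i-1}+(x_i-x_{i-1})/\tau$. Return $x_N$.

We denote by $E_i^-$ and $E_i$ the values of $E$ at the beginning and the end of the $i$-th call, and by $q_i$ the function $q$ at its end. We also put
$$\sigma_i=E_i-q_i(x_i)=\tfrac\lambda2\|\nabla q_i(x_i)\|^2.$$

**Lemma 3.** *Suppose that*

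$$F(x_0)-F^*\le G,\qquad E_1^-\ge F^*-2G.\tag{12}$$

*Then $F(x_N)-F^*+\sigma_N\le G/64$, and Procedure (S) takes at most $16000\,b/\tau$ rounds.*

**Proof.** Let $V_i=F(x_i)-F^*+\frac12\|z_i-\bar x\|^2$. By strong convexity $V_0\le2G$. Fix $i$, and put $g=\nabla q_i(c_i)$, $w=z_{i-1}-c_i$ and $u=\bar x-c_i$. Then
$$x_{i-1}=c_i-\tau w,\qquad z_i-\bar x=(1-\tau)w-u-\tau g.$$
Expanding $q_i$ around $c_i$ gives
$$(1-\tau)q_i(x_{i-1})+\tau q_i(\bar x)\ge q_i(c_i)-\tau\langle g,(1-\tau)w-u\rangle+\tfrac\tau2\|u\|^2.$$
Convexity of the squared norm gives
$$\tfrac12\|z_i-\bar x\|^2\le\tfrac{1-\tau}2\|w-u\|^2+\tfrac\tau2\|u\|^2-\tau\langle g,(1-\tau)w-u\rangle+\tfrac{\tau^2}2\|g\|^2.$$
By (8) and $q_i\le F$, these imply $E_i-F^*+\frac12\|z_i-\bar x\|^2\le(1-\tau)V_{i-1}$. The stopping test says that $F(x_i)+\sigma_i\le E_i+\delta$. Hence
$$V_i+\sigma_i\le(1-\tau)V_{i-1}+\delta.$$
It follows that $V_N+\sigma_N\le2e^{-6}G+G/96\le G/64$, and also that

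$$V_N+\sum_{i=1}^N\sigma_i\le2G+N\delta.\tag{13}$$

We now estimate how much $E$ can fall when the centre moves. We have $c_{i+1}-x_i=\beta(x_i-x_{i-1})$ with $\beta=(1-\tau)/(1+\tau)$. Bounding $q_i$ below by its tangent at $x_i$, we get
$$E_{i+1}^-\ge q_i(x_i)+\beta\langle\nabla q_i(x_i),x_i-x_{i-1}\rangle-\sigma_i.$$
The inner product is at least $q_i(x_i)-q_i(x_{i-1})\ge F(x_i)-\delta-F(x_{i-1})$. Therefore
$$E_i-E_{i+1}^-\le2\sigma_i+\beta\big(F(x_{i-1})-F(x_i)\big)+\delta.$$
The middle terms telescope, and $E_N-F^*\le V_N+\sigma_N$. By (12) and (13),
$$\sum_{i=1}^N(E_i-E_i^-)=E_N-E_1^-+\sum_{i<N}(E_i-E_{i+1}^-)\le7G+3N\delta\le8G.$$
By Lemma 2 there are at most $2N+80bG/\delta\le8000\,b/\tau$ passes. $\square$

## 4 Convergence of the sequence $\{v_n\}$ to $P_{C^*}v_0$

We apply (S) in stages $s=1,2,\dots$, with $\tau_s=2^{-s}$ and $M_s=4^{s-1}b$. Let $F_s$ be the corresponding function (7). Stage $s$ starts from $y_{s-1}$, with the model left by the preceding stage, and returns $y_s$. The first model is $a=a_0$, $\ell_j=0$. The numbers $G$ are

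$$G_1=M_1\Pi(y_0),\qquad G_{s+1}=G_s/64+3M_s\Pi(y_s).\tag{14}$$

A model remains a model when $M$ increases, since $f_j\ge0$.

**Lemma 4.** *Condition (12) holds at the beginning of every stage.*

**Proof.** In the first stage $q=\psi+a_0$ is minimal at $c_1=y_0$. So $E_1^-=\psi(y_0)\le F_1^*$, while $F_1(y_0)=\psi(y_0)+G_1$. This gives (12).

Suppose that (12) holds for stage $s$. Since $F_s\le F_{s+1}\le F_s+3M_s\Pi$, Lemma 3 gives $F_{s+1}(y_s)-F_{s+1}^*\le G_{s+1}$. Let $q_N,\sigma_N,\delta$ refer to stage $s$. The next stage has first centre $y_s$ and a smaller $\lambda$. Bounding $q_N$ below by its tangent at $y_s$, we see that its first value of $E$ is at least
$$q_N(y_s)-\sigma_N\ge F_s(y_s)-\delta-\sigma_N\ge F_s(y_s)-\frac{G_s}{32}\ge F_{s+1}^*-2G_{s+1}.\qquad\square$$

The method and its properties can now be summed up.

**Theorem 1.** *For $1\le n\le\lceil b\rceil$ let $v_n=\hat u_n$. For larger $n$ let $v_n$ be the last point $y_s$ obtained within $n$ rounds. This is a deterministic method with block size $p$, which does not use $R$, $Y$ or $\kappa$. There is an absolute constant $K$ such that, whenever $C^*\ne\emptyset$:*

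*(i) $\{v_n\}$ converges in norm to $v^*$;*

*(ii) $\varphi(v_n)\le KR\rho_n$;*

*(iii) if (2) holds, then $\|v_n-v^*\|\le K\min\{R,Y\rho_n\}$. In particular, the error on a $\kappa$-regular problem is at most $KR\min\{1,\kappa\rho_n\}$.*

**Proof.** For $n\le\lceil b\rceil$ we have $1/\sqrt n\le\sqrt2\rho_n$, so (ii) and (iii) follow from Proposition 1. That proposition also gives $G_1\le3R^2$ and, under (2), $M_1G_1\le24Y^2$.

By Lemmas 3 and 4, condition (5) holds. From (6) and (14) we get $G_{s+1}\le G_s/16+\frac32R^2$, so $G_s\le3R^2$ for all $s$. Now Lemma 1 yields
$$\|y_s-v_0\|^2\le2R^2,\qquad\varphi(y_s)^2\le\frac{2R^2}{M_s},\qquad\|y_s-v^*\|^2\le\frac{3Y^2}{M_s},$$
the last under (2). By Proposition 1 these inequalities also hold for $s=0$, with $M_0=b/4$.

If $n>\lceil b\rceil$ and $y_s$ is the last point obtained, then stage $s+1$ is unfinished. By Lemma 3, $n\le K'b\,2^s$ with an absolute constant $K'$. Hence $M_s^{-1/2}\le2K'\sqrt b/n$, which proves (ii) and (iii).

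For (i), note that $\{y_s\}$ is bounded and $\varphi(y_s)\to0$. So its weak cluster points lie in $C^*$, and $\liminf\psi(y_s)\ge\frac12R^2$. Then (6) and (14) give $G_{s+1}\le G_s/16+o(1)$, so that $G_s\to0$. By (6) again, $\|y_s-v_0\|\to R$. Thus $v^*$ is the only weak cluster point, and convergence of the norms gives convergence in norm. $\square$

We have made no attempt to obtain a small value of $K$.

## 5 Optimality among deterministic methods

The usual lower bounds use a chain of hidden orthonormal vectors [15], whose links are shared between two families of functions [19]. Several independent chains do not suffice here. The distances reveal which set belongs to which chain, and a block can then advance $p$ chains at once. We use a tree instead, in which the distances do not reveal which branch a set will open.

Let $B,g,m$ be positive integers with $2Bg\le r$. Take a rooted tree with levels $0,\dots,m-1$, in which each node outside the last level has $B$ children. Write $o$ for the root, $|w|$ for the level of a node $w$, and $w'$ for its parent. Attach orthonormal vectors $e_w$ to the nodes. Put $\zeta_w(x)=B^{|w|/2}\langle x,e_w\rangle$ and $\omega=1/(2m)$, and define the half-spaces

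$$H_o=\{x:\zeta_o(x)\ge1\},\qquad H_w=\{x:\zeta_w(x)\ge\zeta_{w'}(x)-\omega\}\quad(w\ne o).$$

Choose disjoint classes $I_0,I_1\subset\{1,\dots,r\}$ of $Bg$ indices each. Every node receives a *group* of indices. The group of the root is $I_0$. The groups of the children of a node of level $i$ have size $g$ and form a partition of $I_{(i+1)\bmod2}$.

Let $C_j$ be the intersection of those $H_w$ whose group contains $j$. For $j\notin I_0\cup I_1$ this is $H$. The half-spaces defining one set involve disjoint sets of nodes, so their normals are orthogonal. Finally put

$$v_0=0,\qquad z^*=\sum_w(1-|w|\omega)B^{-|w|/2}e_w,\qquad R_0=\|z^*\|\le\sqrt m,\qquad\kappa_0=2m\sqrt B.$$

**Lemma 5.** *For all $x\in H$,*

$$D(x):=\Big(\sum_w\max\{0,\langle z^*-x,e_w\rangle\}^2\Big)^{1/2}\le\kappa_0\varphi(x).$$

*Moreover $v^*=z^*$, and (2) holds with $Y=\kappa_0R_0$. This remains true if the sets are intersected with the ball $\|x\|\le\sqrt m$.*

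**Proof.** Let $\nu_w\ge0$ be the amount by which $x$ violates the inequality defining $H_w$, and put $\bar\nu_i^2=B^{-i}\sum_{|w|=i}\nu_w^2$. The point $z^*$ satisfies all these inequalities with equality. So $\zeta_w(z^*)-\zeta_w(x)$ is at most the sum of the violations along the path from $o$ to $w$. By Minkowski's inequality each level contributes at most $(\sum_i\bar\nu_i)^2$ to $D(x)^2$. Hence $D(x)^2\le m^2\sum_i\bar\nu_i^2$.

On the other hand, $\operatorname{dist}(x,H_w)^2\ge\frac12B^{-|w|}\nu_w^2$, and every $H_w$ occurs in at least $g$ sets. By orthogonality of the normals,
$$\frac g2\sum_i\bar\nu_i^2\le\sum_jd_j(x)^2\le2Bg\,\varphi(x)^2.$$
This proves the inequality. The coordinates of $z^*$ are positive, so $\langle z^*,z^*-x\rangle\le R_0D(x)\le\kappa_0R_0\varphi(x)$. As $z^*\in C^*$, this gives $v^*=z^*$ and (2). Intersecting with the ball keeps $z^*$ feasible and does not decrease $\varphi$. $\square$

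**Lemma 6.** *Suppose that the root is disclosed at the start, and that further nodes are disclosed in $n$ rounds. Suppose that a child is disclosed only in a later round than its parent, and that at most $l$ children of any node are disclosed in one round. If $B\le nl$ and $m=2\lceil2nl/B\rceil$, then*
$$\sum_{w\text{ undisclosed}}\langle z^*,e_w\rangle^2\ge\frac{R_0^2}{16},\qquad\kappa_0\le\frac{12nl}{\sqrt B}.$$

**Proof.** Number the children of each node from 1 to $B$ in order of disclosure, with the undisclosed ones last. A node of level $i$ is then a word $(t_1,\dots,t_i)\in\{1,\dots,B\}^i$. It can be disclosed only if $t_1+\dots+t_i\le nl$.

By symmetry, at least half of these words have sum at least $i(B+1)/2$. This exceeds $nl$ when $i\ge m/2$. Since $1-i\omega\ge\frac12$, each of the last $m/2$ levels contributes at least $\frac18$ to the sum in the lemma. That sum is therefore at least $m/16\ge R_0^2/16$. The second inequality follows from $m\le6nl/B$. $\square$

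The next lemma lets us prescribe the regularity constant. It applies to deterministic and to randomized methods separately.

**Lemma 7.** *Fix $r,p,n$ and positive numbers $R_0,\kappa_0$. Suppose that, in every infinite-dimensional Hilbert space, every method has expected error at least $R_0/8$ after $n$ rounds on some problem with $v_0=0$ and $R=R_0$ that satisfies (2) with $Y=\kappa_0R_0$. Then, in every such space and for every $\kappa\ge2$, every method has expected error at least $\frac R{18}\min\{1,\kappa/\kappa_0\}$ on some $\kappa$-regular problem.*

**Proof.** Write $H=H'\oplus\mathbb R$, and put $\gamma=2/\kappa$ and $T=\gamma\kappa_0R_0$. With a problem in $H'$ of the stated kind we associate
$$\tilde C_j=\{(x,t):d_j(x)\le\gamma t\},\qquad\tilde v_0=(0,-T).$$
The intersection is $\tilde C=\{(x,t):\varphi(x)\le\gamma t\}$. On it, (2) gives $\langle v^*,x-v^*\rangle+Tt\ge0$. So the projection of $\tilde v_0$ is $(v^*,0)$, and its distance from $\tilde v_0$ is
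$$R=R_0\sqrt{1+\gamma^2\kappa_0^2}\le\sqrt5\,R_0\max\{1,\kappa_0/\kappa\}.$$

A point $(x,t)\notin\tilde C$ is at distance at most $(\varphi(x)-\gamma t)/\gamma$ from $\tilde C$. Its distance from $\tilde C_j$ is at least $(d_j(x)-\gamma t)/\sqrt{1+\gamma^2}$. As $\sqrt{1+\gamma^2}/\gamma\le\kappa$, the new problem is $\kappa$-regular.

Let $(s',t')$ be the projection of $(d_j(x),t)$ onto the plane cone $\{(s,t):|s|\le\gamma t\}$. Then $0\le s'\le d_j(x)$. Let $x'$ be the point of the segment $[P_jx,x]$ at distance $s'$ from $P_jx$. Since $d_j$ is 1-Lipschitz, $(x',t')$ is the projection of $(x,t)$ onto $\tilde C_j$.

Thus one round for the new problem can be simulated by one round for the old one. Taking the $H'$-component of the output gives a method for the old problem whose error is no larger. The hypothesis, applied to this method, proves the lemma. $\square$

**Theorem 2.** *Let $H$ be infinite-dimensional, $n\ge1$ and $\kappa\ge2$. For every deterministic method with block size $p$ there is a problem with $r$ sets on which $\varphi(v_n)\ge R\rho_n/96$. There is also a $\kappa$-regular problem with $r$ sets on which*
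$$\|v_n-v^*\|\ge\frac R{432}\min\{1,\kappa\rho_n\}.$$

**Proof.** Let $B=\max\{1,\min\{n,\lfloor r/(2p)\rfloor\}\}$. Take $g=p$ if $B\ge2$, and $g=1$ otherwise. Choose $m$ as in Lemma 6 with $l=1$. Since $B\ge\frac14\min\{n,r/p\}$, we have $\kappa_0\le24/\rho_n$.

We choose the vectors and the groups while the method runs. A node is disclosed when its vector and its group are chosen. At the start only the root is disclosed. Every new vector is taken orthogonal to the earlier vectors and to all points named so far.

Suppose that the method names $x$. Then $\zeta_w(x)=0$ will hold for every node $w$ that is still undisclosed. The number $d_j(x)^2$ is the sum of the squared distances to the half-spaces of $C_j$. These half-spaces are of three kinds.

- If $w$ is disclosed, the contribution of $H_w$ is known.
- If $w$ and its parent are both undisclosed, then $x\in H_w$.
- If $w$ is undisclosed and $w'$ is disclosed, the contribution depends only on $\zeta_{w'}(x)$ and the level. It is the same whichever undisclosed child of $w'$ eventually receives the index $j$.

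So all the distances can be reported without any new choice.

The method now names a block $J$. For every previously disclosed node that has an undisclosed child, we disclose one such child. Into its group we put all indices of $J$, from the appropriate class, that are not yet in the group of one of its siblings. There are at most $g$ of them. We fill the group up to size $g$ with other indices of that class not yet used by a sibling. For $j\in J$, every half-space of $C_j$ that excludes $x$ is now known. So we can report $P_jx$.

When $v_n$ has been named, we choose the remaining vectors by the same orthogonality rule, and complete the groups arbitrarily. All answers were correct for the resulting problem. The point $v_n$ is orthogonal to the vectors that were undisclosed after $n$ rounds. By Lemma 6,
$$\|v_n-z^*\|\ge D(v_n)\ge R_0/4.$$
The first assertion now follows from Lemma 5, and the second from Lemma 7. $\square$

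The proof is unchanged if the method may name any finite number of points in a round, and receives all their distances and all their projections onto the $p$ chosen sets.

## 6 Blocks chosen at random

Put $k=1+\log_2r$. For the randomized method we use
$$\Pi=\Big(\sum_jf_j^k\Big)^{1/k},\qquad F=\psi+M\Pi\quad(M\ge1).$$
Then $\Pi$ is convex and $\frac12\varphi^2\le\Pi\le\varphi^2$. Again $\bar x$ and $F^*$ denote the minimizer and the minimum of $F$.

Define the weights $\mu_j(x)=(f_j(x)/\Pi(x))^{k-1}$, with $\mu_j(x)=r^{1/k-1}$ if $\Pi(x)=0$. They depend only on the distances. We have $\nabla\Pi=\sum_j\mu_j\nabla f_j$, and Hölder's inequality gives

$$|\mu(x)|:=\sum_j\mu_j(x)\le r^{1/k}\le2,\qquad\sum_j\mu_j(x)f_j(y)\le\Pi(y),\tag{15}$$

with equality in the last relation when $y=x$. With $L=5kM$ we also have

$$F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac L2\|h\|^2.\tag{16}$$

To see this, put $\alpha_j(t)=\frac12\|x+th-P_jx\|^2$ and $\Gamma=(\sum_j\alpha_j^k)^{1/k}$. Then $\Gamma(t)\ge\Pi(x+th)$, with equal values and derivatives at $t=0$. Since $(\alpha_j')^2\le2\alpha_j\|h\|^2$, differentiation gives
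$$\Gamma''\le(2k-1)\|h\|^2\sum_j(\alpha_j/\Gamma)^{k-1}\le4k\|h\|^2.$$
If $\Gamma$ vanishes somewhere, it is a quadratic with $\Gamma''=r^{1/k}\|h\|^2$, and the same bound holds. This proves (16).

The scheme in the next lemma is that of Allen-Zhu [1], with a gradient estimate adapted to variable weights.

**Lemma 8.** *From any point $x_0$, a randomized method with block size $p$ finds a point $\hat x$ with $\mathbb E F(\hat x)-F^*\le(F(x_0)-F^*)/64$, in a fixed number of rounds that is $O\big(r/p+\sqrt M(\sqrt k+\sqrt r/p)\big)$.*

**Proof.** Put $\theta=1/(kp)$, $Q=1+\theta\lceil b\rceil$ and $\tau=\min\{\frac12,\sqrt{Q/L}\}$. Let $T$ be the least multiple of $\lceil b\rceil$ with $\tau T\ge128Q$. We make $T$ steps, in epochs of length $\lceil b\rceil$, starting from $u=z=x_0$.

Each epoch has a reference point $y$. For the first epoch this is $x_0$. Afterwards it is the mean of the points $u$ produced in the preceding epoch. All $P_jy$ are obtained in $\lceil b\rceil$ rounds at the beginning of the epoch.

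In one step we put $x=\tau z+\theta y+(1-\tau-\theta)u$ and ask for the distances. We draw $j_1,\dots,j_p$ independently with probabilities $\mu_j(x)/|\mu(x)|$, and set
$$g=x-v_0+M\sum_j\mu_j(x)\nabla f_j(y)+\frac{M|\mu(x)|}p\sum_{i=1}^p\big(\nabla f_{j_i}(x)-\nabla f_{j_i}(y)\big),$$
$$u^+=x-g/L,\qquad z^+=z-g/(\tau L).$$

Conditionally on the past, $\mathbb Eg=\nabla F(x)$. Let $\mathcal V=\mathbb E\|g-\nabla F(x)\|^2$. Applying (4) at $y$ to the tangents at $x$, and then (15), we get
$$\mathcal V\le\frac{4M^2}p\sum_j\mu_j(x)\big[f_j(y)-f_j(x)-\langle\nabla f_j(x),y-x\rangle\big]\le\theta L\big[F(y)-F(x)-\langle\nabla F(x),y-x\rangle\big].$$
Write $\Delta=F-F^*$ and $Z(z)=\frac12L\tau^2\|z-\bar x\|^2$. By (16) and expansion of $Z(z^+)$,
$$\mathbb E\,[\Delta(u^+)+Z(z^+)]\le\Delta(x)+\tau\langle\nabla F(x),\bar x-z\rangle+\mathcal V/L+Z(z).$$
Now $\tau(\bar x-z)=\tau(\bar x-x)+\theta(y-x)+(1-\tau-\theta)(u-x)$. By convexity and the bound on $\mathcal V$, the right-hand side is at most
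$$(1-\tau-\theta)\Delta(u)+\theta\Delta(y)+Z(z).$$

We sum over all steps, use convexity for the reference points, and note that $Z(x_0)\le L\tau^2\Delta(x_0)$. For the successive points $u_1,\dots,u_T$ this gives
$$\tau\sum_{t=1}^T\mathbb E\,\Delta(u_t)\le(1+\theta\lceil b\rceil+L\tau^2)\Delta(x_0)\le2Q\,\Delta(x_0).$$
So their mean can be taken as $\hat x$. The number of rounds is $2T=O(b+\sqrt{LQ})$, and $LQ=5M(k+\lceil b\rceil/p)$. $\square$

**Theorem 3.** *There are an absolute constant $K$ and a randomized method with block size $p$, not using $R$ or $Y$, with the following property. If (2) holds and $n\ge K(r/p)\log r$, then*
$$\big(\mathbb E\|v_n-v^*\|^2\big)^{1/2}\le\frac{KY}n\Big(\sqrt{\log r}+\frac{\sqrt r}p\Big).$$

**Proof.** Put $y_0=v_0$ and $M_s=4^{s-1}$. Obtain $y_s$ from $y_{s-1}$ by Lemma 8, applied to $F_s=\psi+M_s\Pi$. Let $v_n$ be the last $y_s$ obtained within $n$ rounds.

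The numbers $G_s=\mathbb E F_s(y_{s-1})-F_s^*$ satisfy (5), and $M_1G_1\le\Pi(v_0)\le Y^2$. By Lemma 1, $\mathbb E\|y_s-v^*\|^2\le12Y^24^{-s}$. This is also true for $s=0$.

Put $\Lambda=\sqrt k+\sqrt r/p$. The first $s$ stages take $O(sb+2^s\Lambda)$ rounds. Since $s\le\log_2r+2^s/\sqrt r$, this is $O(b\log r+2^s\Lambda)$. So for $n\ge Kb\log r$, with $K$ large enough, the index $s$ of the last point obtained satisfies $n=O(2^s\Lambda)$. $\square$

For the matching lower bound we use the same tree. As in [19], the vectors are hidden by random choice in a space of large dimension.

**Theorem 4.** *Let $H$ be infinite-dimensional, $n\ge r/p$ and $\kappa\ge2$. For every randomized method with block size $p$ there is a $\kappa$-regular problem with $r$ sets on which*
$$\mathbb E\|v_n-v^*\|\ge\frac R{756}\min\Big\{1,\ \frac\kappa n\Big(1+\frac{\sqrt r}p\Big)\Big\}.$$

**Proof.** Take $g=1$, either $B=1$ or $B=\lfloor r/2\rfloor$, and $l=\min\{p,B\}$. Choose $m$ as in Lemma 6. The two choices give $\kappa_0\le12n$ and $\kappa_0\le21np/\sqrt r$. For the better one, $\kappa_0\le42n/(1+\sqrt r/p)$.

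Fix the groups, and intersect all the sets with the ball $\|x\|\le\sqrt m$. Take mutually orthogonal subspaces $X_w$ of a large finite dimension $d$, one for each node. Choose the $e_w$ independently and uniformly on their unit spheres.

We first run the method with modified answers. At the start only the root is disclosed. In round $t$, with named point $x_t$, let $C_j^t$ be obtained from $C_j$ by omitting every $H_w$ whose parent $w'$ is undisclosed. We report distances and projections for the sets $C_j^t$. We then disclose the nodes that occur in the definition of $C_j^t$ for some $j$ in the block. Lemma 6 applies to this process.

Put $x_{n+1}=v_n$. Let $U_w$ be the span of the $X_w$-components of those $x_t$ that are named while $w$ is undisclosed. Until $w$ is disclosed, the answers depend on $e_w$ only through the numbers $\langle x_t,e_w\rangle$. Indeed, the distances are determined by $\|x_t\|$ and the coordinates of $x_t$, and the reported projections do not involve $e_w$.

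Condition on the seed and on the other vectors. Orthonormalizing successively, and adding vectors where necessary, we obtain $n+1$ orthonormal vectors in $X_w$ whose span contains $U_w$. Each of them is a function of the inner products of $e_w$ with the preceding ones. By rotation invariance, the $n+1$ inner products are distributed as $n+1$ coordinates of a uniform unit vector. Hence
$$\mathbb E\|P_{U_w}e_w\|^2\le(n+1)/d.$$
Let $\eta=\omega/(2B^{m/2}\sqrt m)\le\frac12$. For large $d$, with probability at least $\frac34$ we have $\|P_{U_w}e_w\|\le\eta$ for all $w$.

On this event the modified answers are the true ones. To see this, let $z$ be the projection of $x_t$ onto $C_j^t$, and let $H_w$ be an omitted half-space of $C_j$. The nodes $w$ and $w'$ are undisclosed, and neither occurs in the definition of $C_j^t$. So $C_j^t$ is invariant under the orthogonal maps of $X_w$. It follows that the $X_w$-component of $z$ is a multiple of that of $x_t$, and hence lies in $U_w$. Since $\|z\|\le\sqrt m$, we get $|\zeta_w(z)|\le\omega/2$. The same holds for $w'$, so $z\in H_w$. Thus $z\in C_j$, and $z=P_jx_t$.

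On the same event, for every $w$ that remains undisclosed, the $X_w$-component of $v_n$ lies in $U_w$. By Lemma 6,
$$\|v_n-z^*\|^2\ge(1-\eta^2)R_0^2/16.$$
Averaged over the vectors and the seed, the error is therefore at least $R_0/8$. So the expected error is at least $R_0/8$ for some fixed choice of the vectors. Lemmas 5 and 7 complete the proof. $\square$

In their common range of $n$, Theorems 3 and 4 determine the randomized rate up to constants for $p\le\sqrt{r/\log r}$. For larger $p$ they leave a factor of order at most $\sqrt{\log r}$, which we have not removed.

## References

[1] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res. 18 (2018), no. 221, 1–51.

[2] J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, Lecture Notes in Statistics 37, Springer, 1986, 28–47.

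[3] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, arXiv:2105.01778 (2021).

[4] Y. Censor, A. Nisenbaum and S. Reich, Remotest operator control string-averaging methods in feasibility-seeking, arXiv:2611.30201 (2026).

[5] A. Chambolle and T. Pock, A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, SMAI J. Comput. Math. 1 (2015), 29–54.

[6] T. Chen, G. B. Giannakis, T. Sun and W. Yin, LAG: lazily aggregated gradient for communication-efficient distributed learning, Adv. Neural Inf. Process. Syst. 31 (2018).

[7] P. L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, SIAM J. Control Optim. 38 (2000), 538–565.

[8] G. Crombez, Finding projections onto the intersection of convex sets in Hilbert spaces, Numer. Funct. Anal. Optim. 16 (1995), 637–652.

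[9] O. Güler, New proximal point algorithms for convex minimization, SIAM J. Optim. 2 (1992), 649–664.

[10] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[11] K. C. Kiwiel, An aggregate subgradient method for nonsmooth convex minimization, Math. Programming 27 (1983), 320–341.

[12] H. Lin, J. Mairal and Z. Harchaoui, A universal catalyst for first-order optimization, Adv. Neural Inf. Process. Syst. 28 (2015).

[13] Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization, arXiv:2601.14680 (2026).

[14] H. Lu, R. M. Freund and V. Mirrokni, Accelerating greedy coordinate descent methods, arXiv:1806.02476 (2018).

[15] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

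[17] C. H. J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247 (2015).

[18] G. Pierra, Decomposition through formalization in a product space, Math. Programming 28 (1984), 96–115.

[19] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016).
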